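# Adaptive Frame Methods without Projection Can Have Arbitrarily Small Convergence Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptive wavelet frame methods for elliptic problems exist in two versions. One removes components in the kernel of the stiffness matrix by an explicit projection, and the other omits this step. Since Stevenson's work of 2003, the optimality of the second version has rested on the hypothesis that the orthogonal projector $\mathbf P$ onto the range of the stiffness matrix is bounded on the $N$-term approximation spaces. We show that this hypothesis fails in general and that the optimality theorem is false without it.

In dimension $d\ge3$ we cover a cube by five boxes and take arbitrary locally supported biorthogonal wavelet bases that characterize the Sobolev spaces near $H^1_0$. One basis receives a small weight $\delta$. Repeating the other four patches has the same effect. Then $\mathbf P$ is bounded for rates $s<c\delta$ and unbounded for $s>C\delta$. For linear and semilinear second order problems with suitable $C^\infty$ solutions, the iteration with unconstrained coarsening and without projection has rate at most $C\delta$, provided that its inner loop is sufficiently accurate and its tolerances decrease sufficiently fast. For every fixed choice of these two parameters, arbitrarily small rates occur for operators of order sufficiently close to, but less than, two.

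**Mathematics Subject Classification:** 41A46, 42C15, 42C40, 65J15, 65N12, 65N15

**Key Words:** Adaptive algorithms, aggregated wavelet frames, canonical dual frame, best $N$-term approximation, coarsening, overlapping domain decomposition, lower bounds

## 1 Introduction

A union of wavelet bases on overlapping patches is much easier to build than a wavelet basis on a general domain. Stevenson [11] showed that the adaptive Richardson iteration of Cohen, Dahmen and DeVore [3] still converges when such an *aggregated frame* replaces the basis. The method was developed further in [4, 5], and Kappei [8] extended it to semilinear equations.

The difficulty lies in the complexity analysis. The stiffness matrix of a frame has a kernel, and whatever the iteration deposits in this kernel stays there. It does not affect the computed function, but it may destroy the sparsity of its coefficients. Two remedies were proposed in [11]. The first is to apply an explicitly constructed projector at regular intervals. This is the route taken in [8]. The second is to leave the iteration unchanged and to *assume* that the orthogonal projector $\mathbf P$ onto the range of the stiffness matrix is bounded on the space $\mathcal A^s$ of sequences with $N$-term approximation rate $s$.

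In [11] this assumption is verified only in a special situation, for operators of order zero and orthonormal local bases. It also underlies the optimality results for the unprojected iteration in [4, 5], and the experiments of [5] in one and two dimensions are consistent with it. The Schwarz method of [12] avoids the question by using a different iteration. To our knowledge, it has remained open both whether the assumption always holds and whether the unprojected method is optimal regardless of it.

We answer both questions in the negative. The counterexample works for every choice of local bases satisfying the usual locality and norm equivalences, so no improved wavelet construction can remove it. This distinguishes it from the classical examples, going back to Tchamitchian [13], of specially designed wavelet systems whose duals lose regularity. See [1, 2] for discussions of that phenomenon. The covering is also harmless in the usual sense: it consists of five boxes and admits a smooth partition of unity.

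The mechanism is geometric. Four half-boxes cover the cube except for an axis $E$ of codimension two. A fifth box, whose basis has weight $\delta$, covers the axis. Since $E$ has capacity zero, the half-box wavelets span a dense subspace of $H^1_0$, although they all vanish on $E$. Let $g(l)$ be the part of $u|_E$ that the fifth basis has not represented up to level $l$. Heuristically, the squared norm of the coefficients is
$$\sum_l g(l)^2+\delta^{-2}\big(g(l)-g(l-1)\big)^2,$$
and the minimizer decays like $e^{-c\delta l}$. About $2^{l(d-2)}$ wavelets of level $l$ touch the axis, so for $d\ge3$ one expects a rate of order $\delta$. The effect resembles the small singular exponents in Meyers' examples [9]. It is invisible to $N$-term approximation when $d=2$.

Theorem 6.1 confirms this prediction. The critical rate for $\mathbf P$ is of the exact order $\kappa^{-1/2}$, where $\kappa\eqsim\delta^{-2}$ is the condition number of the frame. A polynomial approximation argument in the spirit of [7, 10] gives boundedness below this order for all frames with a local Gram matrix. Thus the ill-conditioning of our example is necessary for small rates, and that general bound is sharp.

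Slow decay of the canonical coefficients does not by itself make the algorithm slow, because coarsening changes the kernel component and might steer the iterates towards a sparse representation. We prove that this does not happen. For second order operators, Theorem 6.2 covers all implementations with near-minimal unconstrained coarsening, a sufficiently accurate inner loop and sufficiently fast reduction of the tolerances. Such parameters are permitted in the optimality theorem of [11]. Theorem 6.3 treats arbitrary fixed parameters, at the price of lowering the order of the operator slightly.

Section 2 describes the frames and the iteration, and Section 3 contains two lemmas on matrices. In Section 4 we derive the structure of $\mathbf P$ near the axis. Section 5 turns this structure into lower bounds by arguments in sequence spaces. The main theorems follow in Section 6.

## 2 Frame Discretization and the Unprojected Iteration

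### 2.1 The General Setting

Let $d\ge3$, $\Omega=(-1,1)^d$ and $H=H^t_0(\Omega)$. We consider
$$Au+G(u)=f, \tag{2.1}$$
where $A:H\to H'$ is symmetric and elliptic and $G$ is monotone, as in [8]. The main examples are $-\Delta u=f$ and, for $d=3$, $-\Delta u+u^3=f$, both with $t=1$. Functions are extended by zero, and $\|\cdot\|_{H^r}$ is the norm of $H^r(\mathbb R^d)$.

A frame for $H$ with index set $L$ has a synthesis operator $F^*:\ell_2(L)\to H$ and an analysis operator $F:H'\to\ell_2(L)$. Let $\mathbf P$ be the orthogonal projector onto
$$\operatorname{ran}(FAF^*)=\operatorname{ran}F=(\ker F^*)^\perp .$$
If $F^*\mathbf u=u$, then $\mathbf{Pu}$ is the representation of $u$ of minimal norm, called the *canonical* one. The *condition number* $\kappa$ is the ratio of the optimal frame bounds.

We write $\|\cdot\|_\tau$ for the norms of vectors and matrices on $\ell_\tau$, and $\|\cdot\|=\|\cdot\|_2$. The restriction of $\mathbf v$ to an index set $\Lambda$ is $\mathbf v_\Lambda$. Finally,
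$$\sigma_N(\mathbf v)=\inf_{\#\Lambda\le N}\|\mathbf v-\mathbf v_\Lambda\|,\qquad \mathcal A^s=\{\mathbf v\in\ell_2:\ \sup_{N\ge1}N^s\sigma_N(\mathbf v)<\infty\}.$$
The space $\mathcal A^s$ is the weak $\ell_\tau$ space with $1/\tau=s+1/2$.

### 2.2 A Covering by Five Boxes

Put
$$\Omega_0=(-\tfrac12,\tfrac12)^2\times(-1,1)^{d-2},\quad \Omega_{1,2}=\{x\in\Omega:\pm x_1>0\},\quad \Omega_{3,4}=\{x\in\Omega:\pm x_2>0\}.$$
The four *half-boxes* $\Omega_1,\dots,\Omega_4$ cover $\Omega\setminus E$, where $E=\{x\in\Omega:x_1=x_2=0\}$. There are $\omega_i\in C^\infty(\overline\Omega)$ with $\sum_i\omega_i=1$ such that $\omega_i$ vanishes in a neighborhood of $\overline{\Omega\setminus\Omega_i}$.

We call an index set *graded* if each index $\lambda$ has a level $|\lambda|\in\mathbb N_0$ and a position $x_\lambda\in\Omega$, and each ball of radius $2^{-j}$ contains the positions of a uniformly bounded number of indices of level $j$.

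**Assumption 2.1** *On each $\Omega_i$ we are given a biorthogonal system $\psi_\lambda,\tilde\psi_\lambda\in L_2(\Omega_i)$ with a graded index set $L_i$. The supports of $\psi_\lambda$ and $\tilde\psi_\lambda$ lie within distance $C2^{-|\lambda|}$ of $x_\lambda$. For some $\gamma\in(0,1/8]$, the system $\{2^{-r|\lambda|}\psi_\lambda\}_{\lambda\in L_i}$ is a Riesz basis of $H^r_0(\Omega_i)$, uniformly for $|r-1|\le2\gamma$.*

This holds, for instance, for the continuous spline wavelets of [6], lifted by arbitrary smooth parametrizations. The grids need not match. Unless stated otherwise, constants depend only on $d$ and these five systems.

Let $\delta>0$ be small. We treat two cases simultaneously, namely $t=1-\alpha$ with
$$\alpha=0\qquad\text{or}\qquad\alpha=\delta^{1/2}\le\gamma .$$
We abbreviate $\nu=\delta+\alpha$ and $\chi=\delta/\nu$. Thus $\nu=\delta$ and $\chi=1$ in the main case $t=1$.

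Let $L_h$ be the disjoint union of $L_1,\dots,L_4$. Let $F_h^*$ and $F_0^*$ be the synthesis operators of the functions $2^{-t|\lambda|}\psi_\lambda$ with $\lambda\in L_h$ and $\lambda\in L_0$, respectively. The frame $\Psi_\delta$ is defined by
$$F^*(\mathbf a,\mathbf b)=F_h^*\mathbf a+\delta F_0^*\mathbf b,\qquad \mathbf a\in\ell_2(L_h),\ \mathbf b\in\ell_2(L_0).$$
Expanding each $\omega_iv$ in the $i$-th basis shows that
$$\delta\|\mathbf{Pv}\|\lesssim\|F^*\mathbf v\|_H\lesssim\|\mathbf{Pv}\|. \tag{2.2}$$
In the same way, each $u\in H_0^{1+\gamma}(\Omega)$ has a representation
$$\mathbf u=(\mathbf a,\delta^{-1}\mathbf b),\qquad \|(\mathbf a,\mathbf b)_{\{|\lambda|=j\}}\|\lesssim2^{-\gamma j}\|u\|_{H^{1+\gamma}}. \tag{2.3}$$
There are $O(2^{jd})$ indices of level $j$. Hence $\mathbf u\in\mathcal A^{\gamma/d}$ for every $\delta$, and this rate is attained by simply truncating the levels.

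The weight can be avoided. If $\delta=m^{-1/2}$ with $m\in\mathbb N$, let $\hat\Psi_\delta$ be the unweighted aggregated frame in which each half-box is listed $m$ times and $\Omega_0$ once. With the isometry
$$\mathbf V(\mathbf a,\mathbf b)=(m^{-1/2}\mathbf a,\dots,m^{-1/2}\mathbf a,\mathbf b),$$
its synthesis operator and its orthogonal projector are
$$\hat F^*=m^{1/2}F^*\mathbf V^\top,\qquad \hat{\mathbf P}=\mathbf{VPV}^\top. \tag{2.4}$$

### 2.3 The Iterative Scheme

The method SOLVE of [11] and [8, Algorithm 1] alternates between an inner loop and a coarsening step. The residual $F(AF^*\mathbf v+G(F^*\mathbf v)-f)$ always lies in $\operatorname{ran}\mathbf P$. An exact inner iteration started at $\mathbf u^{j-1}$ can therefore converge only to
$$\mathbf w^j=\mathbf{Pu}+(\mathbf I-\mathbf P)\mathbf u^{j-1}. \tag{2.5}$$
We use only the following properties of the algorithm.

**Definition 2.1** *Let $\theta,q\in(0,1)$ and $C_1\ge1$. A $(\theta,q)$-run for the solution $u$ consists of tolerances $\varepsilon_j>0$ with $\varepsilon_{j+1}\le q\varepsilon_j$ and vectors $\mathbf v^j,\mathbf u^j$, $j\ge1$, such that, with $\mathbf u^0=\mathbf 0$,*
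$$\|\mathbf v^j-\mathbf w^j\|\le\theta\varepsilon_j,\qquad \|\mathbf u^j-\mathbf v^j\|\le\varepsilon_j,$$
$$N_j:=\#\operatorname{supp}\mathbf u^j\le C_1\min\{N\in\mathbb N_0:\sigma_N(\mathbf v^j)\le\varepsilon_j\}.$$

The first inequality describes the inner loop, and the other two are the specification of COARSE. In the notation of [8], the first is estimate (3.13) there, with $\theta=1/(3C^*)$ and $q=3\varrho^{k^*}(2C^*+1)$. As in [11], we regard the number $k^*$ of inner steps as a free parameter. The definition leaves open which inner solver is used and how residuals are approximated. The equation (2.1) enters only through its solution.

## 3 Local Matrices and Orthogonal Projectors

A matrix between graded index sets is called *local* if it has two properties:

- The entry $(\lambda,\lambda')$ vanishes whenever $|x_\lambda-x_{\lambda'}|>C2^{-\min\{|\lambda|,|\lambda'|\}}$.
- The block connecting the levels $j$ and $k$ has $\ell_2$ norm at most $C2^{-\gamma|j-k|}$.

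**Lemma 3.1** *A local matrix is bounded on $\ell_\tau$ for $|1/\tau-1/2|\le\gamma/(2d)$.*

**Proof:** Each row and column of the block $(j,k)$ has $O(2^{d|j-k|})$ nonzero entries. By the Cauchy–Schwarz inequality, the block has norm $O(2^{(d/2-\gamma)|j-k|})$ on $\ell_1$ and $\ell_\infty$. By the Riesz–Thorin theorem, its norm on $\ell_\tau$ is $O(2^{-\gamma|j-k|/2})$. Now sum over the block diagonals. □

The next lemma combines the Chebyshev argument of [7] with interpolation. It is a quantitative statement of the type proved in [10].

**Lemma 3.2** *Let $\mathbf X$ be symmetric with spectrum in $\{0\}\cup[1/\kappa,1]$, and let $\|\mathbf X\|_{\tau_0}\le B$ for some $\tau_0\in[1,2)$. Then the orthogonal projector $\mathbf P_{\mathbf X}$ onto its range is bounded on $\ell_\tau$ for $|1/\tau-1/2|\le c\kappa^{-1/2}$. Here $c>0$ depends only on $\tau_0$ and $B$, and the bound depends only on $\tau_0$, $B$ and $\kappa$.*

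**Proof:** We may assume $\kappa\ge2$. With the Chebyshev polynomials $T_k$, put
$$\pi_k(x)=T_k\Big(\frac{\kappa+1-2\kappa x}{\kappa-1}\Big)\Big/\,T_k\Big(\frac{\kappa+1}{\kappa-1}\Big).$$
Then $\|\pi_k(\mathbf X)-(\mathbf I-\mathbf P_{\mathbf X})\|\le2e^{-2k/\sqrt\kappa}$. The three-term recurrence gives $\|\pi_k(\mathbf X)\|_{\tau_0}\le(7+8B)^k$. By interpolation, $\|\pi_{k+1}(\mathbf X)-\pi_k(\mathbf X)\|_\tau$ decays geometrically if $0\le1/\tau-1/2\le c\kappa^{-1/2}$. The case $\tau>2$ follows by duality. □

## 4 The Orthogonal Projector near the Axis

### 4.1 A Nodal Decomposition

Let $\mathcal N$ be the graded set of pairs $(l,x)$ with $l\ge1$ and $x\in2^{-l}\mathbb Z^d\cap\Omega$. Let $\mathcal E\subset\mathcal N$ consist of the pairs with $x\in E$. With the hat functions $\varphi_{l,x}(y)=\prod_i(1-2^l|y_i-x_i|)_+$, set
$$\Phi\mathbf c=\sum_{(l,x)\in\mathcal N}c_{l,x}\,2^{l(d/2-t)}\varphi_{l,x},\qquad I_lv=\sum_x\bar v_{l,x}\varphi_{l,x},\qquad I_0=0.$$
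Here $\bar v_{l,x}$ is the mean of $v$ over the cube of side $2^{-l}$ centered at $x$.

For $|r-1|\le2\gamma$ and $\mathbf c$ supported on level $l$, we have the standard estimates
$$\|\Phi\mathbf c\|_{L_2}\eqsim2^{-lt}\|\mathbf c\|,\qquad \|\Phi\mathbf c\|_{H^r}\lesssim2^{l(r-t)}\|\mathbf c\|, \tag{4.1}$$
$$\|v-I_lv\|_{L_2}\lesssim2^{-lr}\|v\|_{H^r},\qquad v\in H^r_0(\Omega), \tag{4.2}$$
$$\|v\|_{L_2(\{|x_1|<2^{-l}\})}\lesssim2^{-lr}\|v\|_{H^r},\qquad v\in H^r_0(\Omega_1). \tag{4.3}$$
The last estimate has analogues for the other half-boxes. Both (4.2) and (4.3) follow by interpolation between $L_2$ and $H^2_0$, using the Bramble–Hilbert lemma and Friedrichs' inequality.

Define $\mathbf Bv$ by requiring that the level $l$ part of $\Phi\mathbf Bv$ be $(I_l-I_{l-1})v$. Suppose that $v$ is synthesized by $F_h^*$ or $F_0^*$ from a unit vector on level $j$. Then $\|v\|_{H^r}\lesssim2^{j(r-t)}$, so the level $l$ part of $\mathbf Bv$ has norm $O(2^{(j-l)(r-t)})$. Taking $r=t\pm\gamma$, we see that $\mathbf BF_h^*$ and $\mathbf BF_0^*$ are local.

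Every hat function with node off $E$ is supported in one of the closed half-boxes. We fix one and expand the function in its basis. Hat functions with node on $E$ are expanded in the basis on $\Omega_0$. This defines matrices $\mathbf W_h$ and $\mathbf W_0$ with
$$F_h^*\mathbf W_h=\Phi\ \text{ on }\ell_2(\mathcal N\setminus\mathcal E),\qquad F_0^*\mathbf W_0=\Phi\ \text{ on }\ell_2(\mathcal E).$$
They are local by (4.1) and Assumption 2.1, again with $r=t\pm\gamma$. In particular, $\Phi:\ell_2\to H$ is bounded, and $\Phi\mathbf Bv=v$ on $H$. With $\mathbf Hv=(\mathbf Bv)_{\mathcal E}$ and $\mathbf Dv=\mathbf W_h(\mathbf Bv)_{\mathcal N\setminus\mathcal E}$, we obtain
$$v=F_h^*\mathbf Dv+\Phi\mathbf Hv. \tag{4.4}$$

Put $d'=d-2\ge1$. We identify $\mathbf g\in\ell_2(\mathcal E)$ with the sequence of functions
$$g_l=2^{ld'/2}\sum_yg_{l,y}\,\varphi_{l,y}|_E .$$
Then $\sum_l\|g_l\|^2_{L_2(E)}=\langle\mathbf{Zg},\mathbf g\rangle$, where the diagonal blocks of $\mathbf Z$ are tensor products of the tridiagonal matrices $(\frac16,\frac23,\frac16)$. These factors are diagonally dominant, so $\mathbf Z$ and $\mathbf Z^{-1}$ are bounded on every $\ell_\tau$. Let $\Sigma$ be the shift $(g_1,g_2,\dots)\mapsto(0,g_1,g_2,\dots)$, which is a local matrix. We have
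$$\Sigma^\top\mathbf Z\Sigma=\mathbf Z,\qquad\text{and we set}\qquad \partial=\mathbf I-2^{-\alpha}\Sigma .$$

The level $l$ part of $\Phi\mathbf g$ has the trace $2^{l\alpha}g_l$ on $E$. Hence, if $\mathbf g$ is supported on level $l$, the function $\Phi\partial\mathbf g$ vanishes on $E$. It is therefore a combination of hat functions of level $l+1$ with nodes off $E$, and the coefficients depend on $\mathbf g$ through a local matrix. Composing this matrix with $\mathbf W_h$ gives a matrix $\mathbf E$ with
$$F_h^*\mathbf E=\Phi\partial. \tag{4.5}$$

Finally, for $v=F_h^*\mathbf a$, let $\mathbf{Ma}$ be the sequence $(2^{-l\alpha}(I_lv)|_E)_{l\ge1}$. Since $\mathbf Hv$ is the sequence $(2^{-l\alpha}((I_l-I_{l-1})v)|_E)_{l\ge1}$, we have
$$\partial\mathbf M=\mathbf HF_h^*. \tag{4.6}$$
The entries of $\mathbf{Ma}$ are $2^{-l(d/2-t)}\bar v_{l,y}$. If $\mathbf a$ is a unit vector on level $j$ belonging to one half-box, then (4.3) bounds the level $l$ part of $\mathbf{Ma}$ by $C2^{(j-l)(r-t)}$. Thus $\mathbf M$ is local. This is where we use that the half-boxes miss $E$.

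Let $\mathbf P_h$ be the orthogonal projector in $\ell_2(L_h)$ onto $(\ker F_h^*)^\perp$.

**Lemma 4.1** *There is $\rho\in(0,\gamma/(2d)]$ such that $\mathbf P_h$ is bounded on $\ell_\tau$ for $|1/\tau-1/2|\le\rho$, uniformly in $\alpha$. Moreover,*
$$\mathbf P_h=\mathbf P_h(\mathbf DF_h^*+\mathbf{EM}). \tag{4.7}$$

**Proof:** Put $\mathbf Q_h=\mathbf DF_h^*+\mathbf{EM}$. By (4.4)–(4.6), $F_h^*\mathbf Q_h=F_h^*$, which is (4.7). Consequently $\|\mathbf Q_h\mathbf a\|\ge\|\mathbf P_h\mathbf a\|$. Also $\mathbf Q_h$ vanishes on $\ker F_h^*$. Thus $\mathbf Q_h^\top\mathbf Q_h$ has the same range as $\mathbf P_h$, and its spectrum lies in $\{0\}\cup[1,C]$. Apply Lemmas 3.1 and 3.2. □

We fix this $\rho$, note that $\rho\le1/48$, and define $p$ and $p'$ by $1/p=1/2+\rho$ and $1/p'=1/2-\rho$. The norm
$$\|\mathbf x\|_w=\sup_{0<\#\Lambda<\infty}(\#\Lambda)^{-\rho}\|\mathbf x_\Lambda\|_p\le\|\mathbf x\|$$
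is equivalent to the weak $\ell_2$ quasi-norm $\sup_{\zeta>0}\zeta\,(\#\{\lambda:|x_\lambda|>\zeta\})^{1/2}$.

A matrix is called *admissible* if it is bounded on $\ell_p$ and $\ell_{p'}$, uniformly in $\delta$. By interpolation it is then bounded on $\ell_2$ and for $\|\cdot\|_w$. Products and transposes of admissible matrices are admissible. All local matrices are admissible, and so are $\mathbf P_h$ and $\mathbf Z^{\pm1}$.

### 4.2 Summation across Levels

**Lemma 4.2** *For $0<\xi\le1$, the matrix $\mathbf R_\xi=\sum_{k\ge0}(1-\xi)^k\Sigma^k$ satisfies*
$$\|\mathbf R_\xi\|\le\xi^{-1},\qquad \|\mathbf R_\xi^\top\|_p\lesssim1,\qquad \|\mathbf R_\xi^\top\mathbf g\|_w\lesssim\xi^{-1/2}\|\mathbf g\|.$$

**Proof:** We have
$$((\Sigma^\top)^k\mathbf g)_{l,y}=2^{-kd'/2}\sum_{y'}\varphi_{l,y}(y')\,g_{l+k,y'}. \tag{4.8}$$
The row sums of this matrix are at most $2^{kd'/2}$, and the column sums are at most $2^{-kd'/2}$. Hence its norm is at most $1$ on $\ell_2$ and at most $2^{-kd'\rho}$ on $\ell_p$. This proves the first two estimates.

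Let $\square_{l,y}\subset E$ be the cube of side $2^{-l}$ centered at $y$. Put
$$S_l=2^{ld'/2}\sum_y|g_{l,y}|\,1_{\square_{l,y}},\qquad S=\Big(\sum_lS_l^2\Big)^{1/2},$$
so that $\|S\|_{L_2(E)}=\|\mathbf g\|$. By (4.8) and the Cauchy–Schwarz inequality,
$$|(\mathbf R_\xi^\top\mathbf g)_{l,y}|\le2^{ld'/2}\int_{3\square_{l,y}}\sum_{k\ge0}(1-\xi)^kS_{l+k}\lesssim\xi^{-1/2}\,2^{-ld'/2}\inf_{\square_{l,y}}\mathcal MS,$$
where $\mathcal M$ is the Hardy–Littlewood maximal operator. The number of pairs $(l,y)$ with $2^{-ld'/2}\inf_{\square_{l,y}}\mathcal MS>\zeta$ is at most
$$\sum_l2^{ld'}\,\big|\{\mathcal MS>2^{ld'/2}\zeta\}\big|\le2\zeta^{-2}\|\mathcal MS\|_{L_2}^2\lesssim\zeta^{-2}\|\mathbf g\|^2 .$$
This gives the third estimate. □

### 4.3 The Structure of the Projector

The following lemma contains everything about the frames that is needed in Section 5. The operator $\mathbf Q$ will be used to bound an angle. The operator $\mathbf T$ is small on $\ell_p$ and has outputs spread over many scales, and it captures the part of $\mathbf P$ that may be unbounded on $\ell_p$.

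**Lemma 4.3** *There is a constant $C_0\ge1$ with the following property. Put $\beta=C_0\nu$, and let $u\in H^{1+\gamma}_0(\Omega)$ have a nonzero trace on $E$. If $\delta$ is sufficiently small, depending on $u$, then for $\Psi_\delta$, and for $\hat\Psi_\delta$ when it is defined, there are bounded operators $\mathbf Q,\mathbf T$ on $\ell_2$ such that*

*(a) $\mathbf{QP}=\mathbf Q$, $\mathbf{PQ}=\mathbf P$ and $\|\mathbf Q\|\le1+C_0\chi$;*

*(b) $\|\mathbf T\|_p\le\frac12$, and $\|\mathbf{Tx}\|_w^2\le\frac\beta8\|\mathbf x\|^2$ for all $\mathbf x\in\ell_2$;*

*(c) $\|\mathbf I-\mathbf Q^\top\|_p\le\beta^{-1/8}$ and $\|(\mathbf I-\mathbf T)(\mathbf I-\mathbf P)\|_p\le\beta^{-1/8}$;*

*(d) $\mathbf{Pu}\ne\mathbf 0$ and $\|(\mathbf I-\mathbf T)\mathbf{Pu}\|_p\le\beta^{1/4}\|\mathbf{Pu}\|$.*

**Proof:** We first consider $\Psi_\delta$.

*Step 1: an oblique projector.* Put
$$\mathbf R=(\chi\delta\,\mathbf I+\partial)^{-1}=(1+\chi\delta)^{-1}\mathbf R_\xi,\qquad 1-\xi=\frac{2^{-\alpha}}{1+\chi\delta}.$$
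In both cases $\xi\eqsim\nu$, so $\delta\|\mathbf R\|\lesssim\chi$. Define
$$\mathbf Jv=\big(\mathbf P_h(\mathbf Dv+\mathbf{ERH}v),\ \chi\mathbf W_0\mathbf{RH}v\big),\qquad \mathbf Q=\mathbf JF^*.$$
By (4.4) and (4.5),
$$F^*\mathbf Jv=F_h^*\mathbf Dv+\Phi(\partial+\chi\delta\,\mathbf I)\mathbf{RH}v=v .$$
Hence $\mathbf{PQ}=\mathbf P$. The identity $\mathbf{QP}=\mathbf Q$ holds because $F^*\mathbf P=F^*$. By (4.6),
$$\mathbf{RH}F^*(\mathbf a,\mathbf b)=\mathbf{Ma}-\chi\delta\mathbf{RMa}+\delta\mathbf{RH}F_0^*\mathbf b. \tag{4.9}$$
The last two terms have norm $O(\chi)\|(\mathbf a,\mathbf b)\|$. Together with (4.7) and $\delta\le\chi$, this gives
$$\|\mathbf Q(\mathbf a,\mathbf b)-(\mathbf P_h\mathbf a,\mathbf 0)\|\lesssim\chi\|(\mathbf a,\mathbf b)\|,$$
and (a) follows. The matrix $\mathbf Q$ is a sum of products of admissible matrices and at most one factor $\mathbf R$. Lemma 4.2 therefore shows $\|\mathbf Q^\top\|_p\lesssim1$.

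*Step 2: an identity on the range.* Since $\mathbf Q^\top\mathbf P=(\mathbf{PQ})^\top=\mathbf P$, every $\mathbf z=(\mathbf z_h,\mathbf z_0)\in\operatorname{ran}\mathbf P$ satisfies
$$\mathbf z_0=\mathbf T_0\mathbf z,\qquad \mathbf T_0:=\delta(\mathbf JF_0^*)^\top. \tag{4.10}$$
Also $\mathbf P_h\mathbf z_h=\mathbf z_h$, because $\mathbf z$ is orthogonal to $\ker F_h^*\times\{\mathbf 0\}$.

*Step 3: an identity on the kernel.* Let $F^*(\mathbf a,\mathbf b)=0$ and $\mathbf g=\mathbf{Ma}$. By (4.6), $\partial\mathbf g=-\delta\mathbf HF_0^*\mathbf b$. Since $\Sigma^\top\mathbf Z\partial=\Sigma^\top\mathbf Z-2^{-\alpha}\mathbf Z$, we get
$$(\mathbf I-(1-\nu)\Sigma^\top)\mathbf{Zg}=\nu'\mathbf{ZMa}+(1-\nu)\delta\,\Sigma^\top\mathbf{ZH}F_0^*\mathbf b,$$
where $\nu'=1-(1-\nu)2^{-\alpha}\le2\nu$. We solve for $\mathbf g$ and insert the result into (4.7). This yields $\mathbf P_h\mathbf a=\mathbf T_h(\mathbf a,\mathbf b)$, where $\mathbf T_h$ is defined on all of $\ell_2$ by
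$$\mathbf T_h(\mathbf a,\mathbf b)=\mathbf P_h\Big[-\delta\mathbf DF_0^*\mathbf b+\mathbf{EZ}^{-1}\mathbf R_\nu^\top\big(\nu'\mathbf{ZMa}+(1-\nu)\delta\,\Sigma^\top\mathbf{ZH}F_0^*\mathbf b\big)\Big].$$

Put $\mathbf{Tx}=(\mathbf T_h\mathbf x,\mathbf T_0\mathbf x)$. Each term of $\mathbf T$ has a scalar factor $O(\nu)$, contains at most one factor $\mathbf R^\top$ or $\mathbf R_\nu^\top$, and otherwise consists of admissible matrices. By Lemma 4.2,
$$\|\mathbf T\|_p\lesssim\nu,\qquad \|\mathbf{Tx}\|_w\lesssim\nu^{1/2}\|\mathbf x\|. \tag{4.11}$$
For $\mathbf x=(\mathbf a,\mathbf b)$, apply Step 2 to $\mathbf{Px}$ and the kernel identity to $\mathbf x-\mathbf{Px}$. We obtain
$$(\mathbf I-\mathbf T)\mathbf{Px}=(\mathbf P_h\mathbf a-\mathbf T_h\mathbf x,\ \mathbf 0),\qquad \|(\mathbf I-\mathbf T)\mathbf{Px}\|_p\lesssim\|\mathbf a\|_p+\delta\|\mathbf b\|_p. \tag{4.12}$$
Thus both norms in (c) are $O(1)$. This proves (b) and (c) for small $\delta$.

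*Step 4: the canonical coefficients are large.* The vectors $\mathbf a,\mathbf b$ in (2.3) have $\ell_p$ norm $O(\|u\|_{H^{1+\gamma}})$, since $d\rho<\gamma$. So (4.12) gives
$$\|(\mathbf I-\mathbf T)\mathbf{Pu}\|_p\lesssim\|u\|_{H^{1+\gamma}}. \tag{4.13}$$
Let $u_k=((I_k-I_{k-1})u)|_E$. By (4.1) and (4.2), $\|u_k\|_{L_2(E)}\lesssim2^{-\gamma k}\|u\|_{H^{1+\gamma}}$. The series $\sum_ku_k$ converges to the trace $u|_E$, as is clear for $u\in C_0^\infty(\Omega)$ and follows in general by density. The $l$-th function of the sequence $\mathbf R_\xi\mathbf Hu$ is
$$(1-\xi)^l\sum_{k\le l}(1+\chi\delta)^ku_k .$$
By dominated convergence, the sum has norm at least $\frac12\|u|_E\|_{L_2(E)}$ for all $l\ge l_0(u)$ and all small $\delta$. Summing the squares over $l$ gives $\|\mathbf{RH}u\|\ge c(u)\nu^{-1/2}$ with $c(u)>0$. On the other hand, $u=F^*\mathbf{Pu}$, and $\mathbf{RH}F^*$ is uniformly bounded by (4.9). Therefore
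$$\|\mathbf{Pu}\|\gtrsim c(u)\nu^{-1/2}. \tag{4.14}$$
Now (d) follows from (4.13) and (4.14).

*Step 5: repeated patches.* For $\hat\Psi_\delta$ use $\mathbf{VQV}^\top$, $\mathbf{VTV}^\top$ and the representation $m^{-1/2}\mathbf{Vu}$. We have
$$\|\mathbf V^\top\|_p\le1,\qquad \|\mathbf V\|_p\le m^\rho\lesssim\nu^{-4\rho}\le\nu^{-1/12},\qquad \|\mathbf{Vx}\|_w\lesssim\|\mathbf x\|_w .$$
The last estimate follows by counting the entries above a threshold. By (2.4), the identities carry over. The $\ell_2$ and weak $\ell_2$ estimates persist, and the $\ell_p$ estimates lose at most a factor $C\nu^{-1/12}$. Since (d) is homogeneous in $\mathbf u$, the bounds above still imply (a)–(d) for small $\delta$. □

## 5 Slow Decay and its Persistence under Coarsening

In this section $\mathbf P$, $\mathbf Q$, $\mathbf T$ and $\mathbf u$ are any objects satisfying (a)–(d) of Lemma 4.3, with $\beta\le\rho$ and with the bound in (a) replaced by $\|\mathbf Q\|\le\Gamma$ for some $\Gamma\ge1$.

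### 5.1 Decay of Approximation Errors

**Lemma 5.1** *Let $\mathbf w\in\ell_2$ satisfy $\|(\mathbf I-\mathbf T)\mathbf w\|_p\le Y$, and put $e_n=\sigma_n(\mathbf w)$. Then*
$$\|\mathbf w_\Lambda\|_p^2\le\beta n^{2\rho}e_n^2+8Y^2\qquad\text{if }\#\Lambda\le n, \tag{5.1}$$
$$e_{n-1}^2\le(3N/n)^\beta e_N^2+C_\rho Y^2n^{-2\rho}\qquad\text{if }1\le n\le N. \tag{5.2}$$
*Here $C_\rho$ depends only on $\rho$.*

**Proof:** For (5.1) we may assume that $\Lambda$ indexes the $n$ largest entries. Restrict the identity
$$\mathbf w=\mathbf T(\mathbf w-\mathbf w_\Lambda)+\mathbf{Tw}_\Lambda+(\mathbf I-\mathbf T)\mathbf w$$
to $\Lambda$. By (b),
$$\|\mathbf w_\Lambda\|_p\le(\beta/8)^{1/2}n^\rho e_n+\tfrac12\|\mathbf w_\Lambda\|_p+Y,$$
which gives (5.1).

The $n$-th largest entry has modulus at most $n^{-1/p}\|\mathbf w_\Lambda\|_p$. Hence
$$e_{n-1}^2\le(1+\beta/n)e_n^2+8Y^2n^{-1-2\rho}.$$
Iterate this inequality and use $\prod_{i=n}^k(1+\beta/i)\le(3k/n)^\beta$. Since $\beta\le\rho$,
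$$\sum_{k\ge n}(3k/n)^\beta k^{-1-2\rho}\le3^\rho(1+1/\rho)\,n^{-2\rho},$$
and (5.2) follows. □

Take $\mathbf w=\mathbf{Pu}$ and $n=1$. By (d), we obtain for sufficiently small $\beta$
$$\sigma_N(\mathbf{Pu})\ge\tfrac12\|\mathbf{Pu}\|\,N^{-\beta/2},\qquad N\ge1. \tag{5.3}$$

### 5.2 The Effect of Coarsening

For a $(\theta,q)$-run put
$$\eta_j=(1-\theta)\varepsilon_j,\qquad \vartheta=\frac{1+\theta}{1-\theta},\qquad n_j=\min\{n\in\mathbb N_0:\sigma_n(\mathbf w^j)\le\eta_j\}.$$
Definition 2.1 implies
$$\|\mathbf w^j-\mathbf u^j\|\le\vartheta\eta_j,\qquad N_j\le C_1n_j. \tag{5.4}$$
As long as $n_j=0$, the iterates vanish. Since $\mathbf{Pu}\ne\mathbf 0$, there is a first index $j_0$ with $n_{j_0}\ge1$. At this index $\mathbf u^{j_0-1}=\mathbf 0$ and $\mathbf w^{j_0}=\mathbf{Pu}$.

The idea of the next lemma is that coarsening discards a widely spread tail, and that the following inner loop restores a fixed fraction of it.

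**Lemma 5.2** *Fix $\theta,q,C_1,\Gamma$ such that*
$$q^{1/2}<\mu:=\Gamma^{-2}\Big(1-\sqrt{(\Gamma^2-1)(\vartheta^2-1)}\Big). \tag{5.5}$$
*If $\beta$ is sufficiently small, depending only on these numbers and $\rho$, then every $(\theta,q)$-run has the following properties for all $j\ge j_0$.*

*(i) $\|\mathbf P(\mathbf u-\mathbf u^j)\|\ge\frac12\mu\eta_j$ and $n_j\ge(\eta_{j_0}/\eta_j)^{1/\beta}$.*

*(ii) If $0<\zeta\le q^{1/2}$ and $\sigma_N(\mathbf w^{j+1})\le\zeta\eta_j$, then $N\ge n_j(q^{1/2}/\zeta)^{2/\beta}$.*

*(iii) If $\vartheta\sqrt{1-\Gamma^{-2}}\le(1-q)/8$ and $k\in\mathbb N$ satisfies $\vartheta q^k\le1/8$, then $N_{j+k}>n_j$.*

**Proof:** Throughout, $o(1)$ refers to $\beta\to0$. It is uniform in $j$, $k$ and the run, and constants may depend on $\theta,q,C_1,\Gamma,\rho$. Put $K=\lceil\beta^{-1/\rho}\rceil$. Then $K^{-\rho}\le\beta$ and $(3K+3)^\beta=1+o(1)$, and we may assume $K\ge C_1$.

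By (2.5), (c) and (d),
$$\|(\mathbf I-\mathbf T)\mathbf w^j\|_p\le Y_j:=\beta^{1/4}\|\mathbf{Pu}\|+\beta^{-1/8}\|\mathbf u^{j-1}\|_p .$$
We prove by induction that
$$n_j\ge1\quad\text{and}\quad Y_j\le2\beta^{1/4}\eta_jn_j^\rho,\qquad j\ge j_0. \tag{5.6}$$
For $j=j_0$ this follows from (5.3) with $N=n_{j_0}$. Assume (5.6) for $j$. Write $\mathbf w=\mathbf w^j$, $n=n_j$, $\eta=\eta_j$ and $e_i=\sigma_i(\mathbf w)$.

*Step 1: the discarded tail is widely spread.* We have $e_n\le\eta<e_{n-1}$. By (5.2) and (5.6),
$$e_{(K+1)n}\ge(1-o(1))\eta .$$
Let $\Lambda$ be the union of $\operatorname{supp}\mathbf u^j$ and the indices of the $n$ largest entries of $\mathbf w$. Then $\#\Lambda\le(C_1+1)n$. Put $\mathbf y=\mathbf w-\mathbf w_\Lambda$. It follows that
$$(1-o(1))\eta\le\|\mathbf y\|\le\eta,\qquad \sup_{\#\Xi\le Kn}\|\mathbf y_\Xi\|^2\le e_n^2-e_{(K+1)n}^2=o(\eta^2). \tag{5.7}$$
By (5.1) and (5.6),
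$$\|\mathbf w_\Lambda\|_p+\|\mathbf u^{j-1}\|_p\lesssim\beta^{1/4}\eta n^\rho. \tag{5.8}$$
In particular, $\|\mathbf y\|_\infty\le n^{-1/p}\|\mathbf w_\Lambda\|_p\le\eta n^{-1/2}$ for small $\beta$. Interpolating with $\|\mathbf y\|\le\eta$ gives $\|\mathbf y\|_{p'}\le\eta n^{-\rho}$.

*Step 2: the tail is not close to the kernel.* The vector $\mathbf w-\mathbf u^{j-1}$ lies in $\operatorname{ran}\mathbf P$ and is therefore fixed by $\mathbf Q^\top$. Hence
$$(\mathbf I-\mathbf Q^\top)\mathbf y=(\mathbf I-\mathbf Q^\top)(\mathbf u^{j-1}-\mathbf w_\Lambda).$$
By (c), (5.8) and Hölder's inequality, $|\langle(\mathbf I-\mathbf Q^\top)\mathbf y,\mathbf y\rangle|\lesssim\beta^{1/8}\eta^2$. Consequently,
$$(1-o(1))\eta^2\le\langle\mathbf y,\mathbf{Qy}\rangle=\langle\mathbf y,\mathbf{QPy}\rangle\le\Gamma\eta\|\mathbf{Py}\|.$$
Thus
$$x:=\|\mathbf{Py}\|/\|\mathbf y\|\ge\Gamma^{-1}-o(1). \tag{5.9}$$

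*Step 3: the inner loop restores part of the tail.* Put $\mathbf e=\mathbf w_\Lambda-\mathbf u^j$. This vector is supported in $\Lambda$, so it is orthogonal to $\mathbf y$. By (5.4) and (5.7), $\|\mathbf e\|^2\le(\vartheta^2-1+o(1))\eta^2$. Let
$$\mathbf z:=\mathbf w^{j+1}-\mathbf u^j=\mathbf P(\mathbf u-\mathbf u^j)=\mathbf P(\mathbf y+\mathbf e),\qquad \|\mathbf z\|\le\vartheta\eta .$$
Since $\|\mathbf{Py}-x^2\mathbf y\|=x\sqrt{1-x^2}\,\|\mathbf y\|$, we obtain
$$\langle\mathbf z,\mathbf y\rangle=x^2\|\mathbf y\|^2+\langle\mathbf e,\mathbf{Py}-x^2\mathbf y\rangle\ge\Big(x^2-x\sqrt{(1-x^2)(\vartheta^2-1)}-o(1)\Big)\eta^2 .$$
The expression $x^2\big(1-\sqrt{(x^{-2}-1)(\vartheta^2-1)}\big)$ is increasing on $[\Gamma^{-1},1]$ and equals $\mu$ at the left endpoint. By (5.9),
$$\langle\mathbf z,\mathbf y\rangle\ge(\mu-o(1))\eta^2 .$$
This proves the first assertion of (i).

Outside $\Lambda$ we have $\mathbf z=\mathbf w^{j+1}$. For any $\Xi$ with $\#\Xi\le Kn$, it follows that
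$$\langle\mathbf z,\mathbf y\rangle=\langle\mathbf z,\mathbf y_\Xi\rangle+\langle\mathbf w^{j+1}-\mathbf w^{j+1}_\Xi,\mathbf y\rangle .$$
The first term on the right is $o(\eta^2)$ by (5.7). Therefore
$$\sigma_{Kn}(\mathbf w^{j+1})\ge(\mu-o(1))\eta. \tag{5.10}$$

*Step 4: closing the induction.* We have
$$\|\mathbf u^j\|_p\le\|\mathbf w_\Lambda\|_p+(\#\Lambda)^\rho\|\mathbf e\|\lesssim\eta n^\rho,$$
and hence
$$Y_{j+1}\lesssim\beta^{-1/8}\eta n^\rho\le\beta^{7/8}\eta(Kn)^\rho. \tag{5.11}$$
Suppose that $\sigma_N(\mathbf w^{j+1})\le\zeta\eta$ with $\zeta\le q^{1/2}$. By (5.5) and (5.10), $N>Kn$. Apply (5.2) to $\mathbf w^{j+1}$ with $Kn+1$ in place of $n$. Using (5.10) and (5.11), we find
$$\mu^2-o(1)\le\Big(\frac{3N}{Kn}\Big)^\beta\zeta^2 .$$
Since $\mu^2>q$, this implies, for small $\beta$,
$$N\ge Kn\,(q^{1/2}/\zeta)^{2/\beta}.$$
This proves (ii). Taking $N=n_{j+1}$ and $\zeta=\eta_{j+1}/\eta_j\le q$, we get
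$$n_{j+1}\ge Kn_j(\eta_j/\eta_{j+1})^{1/\beta}. \tag{5.12}$$
Because $\beta\le\rho$, it follows that $\eta_{j+1}n_{j+1}^\rho\ge\eta(Kn)^\rho$. Now (5.11) gives (5.6) for $j+1$. Iterating (5.12) completes the proof of (i).

*Step 5: proof of (iii).* Let $i=j+k$. For every $l$,
$$\mathbf w^{l+1}-\mathbf w^l=(\mathbf I-\mathbf P)(\mathbf u^l-\mathbf w^l).$$
Thus $\mathbf w^i-\mathbf w^j$ lies in $\ker\mathbf P$ and has norm at most $\vartheta\eta/(1-q)$. By (5.4), (5.7) and (5.9),
$$\begin{aligned}\langle\mathbf u^i,\mathbf y\rangle&=\|\mathbf y\|^2+\langle\mathbf w^i-\mathbf w^j,(\mathbf I-\mathbf P)\mathbf y\rangle+\langle\mathbf u^i-\mathbf w^i,\mathbf y\rangle\\&\ge\big(1-\tfrac18-\tfrac18-o(1)\big)\eta^2 .\end{aligned}$$
Suppose that $\Xi=\operatorname{supp}\mathbf u^i$ had at most $Kn$ elements. Since $\|\mathbf u^i-\mathbf u^j\|\lesssim\eta$, (5.7) would give
$$\langle\mathbf u^i,\mathbf y\rangle=\langle\mathbf u^i-\mathbf u^j,\mathbf y_\Xi\rangle=o(\eta^2),$$
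a contradiction. □

## 6 Non-Optimality of SOLVE

We can now state the main results. Assumption 2.1 is in force, and $d\ge3$. Each theorem holds for $\Psi_\delta$ and, when $\delta^{-2}\in\mathbb N$, for the unweighted frame $\hat\Psi_\delta$. Put
$$\mathcal U=\{u\in H_0^{1+\gamma}(\Omega):u|_E\ne0\}.$$
This set contains all $u\in C_0^\infty(\Omega)$ that do not vanish identically on $E$. It also contains the solution of $-\Delta u=1$ in $H^1_0(\Omega)$.

**Theorem 6.1** *Let $t=1$. There are $c,C>0$, depending only on $d$ and the local bases, with the following properties.*

*(i) For every $u\in\mathcal U$ and all sufficiently small $\delta$, depending on $u$, the canonical coefficients of $u$ satisfy*
$$\sigma_N(\mathbf{Pu})\ge\tfrac12\|\mathbf{Pu}\|\,N^{-C\delta},\qquad N\ge1 .$$

*(ii) For all sufficiently small $\delta$, the projector $\mathbf P$ is bounded on $\mathcal A^s$ for $0<s<c\delta$, whereas one of its columns belongs to no $\mathcal A^s$ with $s>C\delta$. Moreover, $\kappa\eqsim\delta^{-2}$.*

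**Proof:** Part (i) follows from Lemma 4.3 and (5.3), with $\beta=C_0\delta$.

The trace on $E$ is continuous and nonzero on $H_0^{1+\gamma}(\Omega_0)$. Hence some $\psi_\lambda$, $\lambda\in L_0$, belongs to $\mathcal U$. Its canonical coefficients are a multiple of a column of $\mathbf P$, so (i) gives the negative assertion in (ii).

The Gram matrix of $\Psi_\delta$ in $H^1$ is local, uniformly in $\delta$, because
$$|\langle v,w\rangle_{H^1}|\le\|v\|_{H^{1+\gamma}}\|w\|_{H^{1-\gamma}}.$$
Its norm is comparable to $1$. By Lemmas 3.1 and 3.2 and real interpolation, $\mathbf P$ is bounded on $\mathcal A^s$ for $0<s<c'\kappa^{-1/2}$, with $c'$ independent of $\delta$. By (2.2), $\kappa\lesssim\delta^{-2}$, which gives the positive assertion. Comparison with the negative assertion gives $\kappa\gtrsim\delta^{-2}$. These conclusions pass to $\hat\Psi_\delta$ by (2.4). □

The aggregated tree spaces $\mathcal A^s_{\mathcal{AT}}$ of [8] contain all finitely supported vectors and are contained in $\mathcal A^s$. Thus $\mathbf P$ is not bounded on these spaces either when $s>C\delta$. In particular, it cannot serve as the projector required in [8, Theorem 6.2].

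**Theorem 6.2** *Let $t=1$. There are $\theta_0,q_0\in(0,1)$ and $C>0$, depending only on $d$ and the local bases, with the following property. For every $u\in\mathcal U$ and $C_1\ge1$ there is $\delta_0>0$ such that, for $\delta\le\delta_0$, every $(\theta,q)$-run with $\theta\le\theta_0$ and $q\le q_0$ satisfies*
$$\|u-F^*\mathbf u^j\|_{H^1}\ge c_*N_j^{-C\delta}\qquad\text{for all sufficiently large }j .$$
*The constant $c_*>0$ may depend on the run, but not on $j$.*

**Proof:** It suffices to consider $(\theta_0,q_0)$-runs. Put $\Gamma=1+C_0$. Choose $\theta_0$ so small that $\vartheta\le2$ and $(\Gamma^2-1)(\vartheta^2-1)\le1/4$. Then $\mu\ge1/(2\Gamma^2)$, and (5.5) holds for $q_0=(4\Gamma^2)^{-2}\le1/16$. For small $\delta$, Lemmas 4.3 and 5.2 apply with $\beta=C_0\delta$.

Let $j\ge j_0$ and $q_j=\eta_{j+1}/\eta_j\le q_0$. By (5.4),
$$\sigma_{N_{j+1}}(\mathbf w^{j+1})\le2q_j\eta_j .$$
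Moreover, $q_0^{1/2}/(2q_j)\ge q_j^{-1/4}\geq 1$. Parts (ii) and (i) of Lemma 5.2 give
$$N_{j+1}\ge n_jq_j^{-1/(2\beta)}\ge(\eta_{j_0}/\eta_{j+1})^{1/(2\beta)} .$$
Thus $\eta_j\ge\eta_{j_0}N_j^{-2\beta}$ for $j>j_0$. Finally, (2.2) and Lemma 5.2(i) show that
$$\|u-F^*\mathbf u^j\|_{H^1}\gtrsim\delta\mu\eta_j .$$
By (2.4), the same lower bound holds for $\hat\Psi_\delta$. □

**Remark 6.1** The loss is caused by omitting the projection. By (2.3), every $u\in\mathcal U$ has a representation in $\mathcal A^{\gamma/d}$, whatever the value of $\delta$. For small $\delta$, SOLVE is therefore asymptotically slower than uniform truncation of this representation.

Furthermore, the stiffness matrix of $-\Delta$ is local. The projector along $\ker F^*$ defined by the functions $\omega_i$ is local as well, with constants depending on $\delta$. Dropping the blocks with large $|j-k|$ shows that both matrices are $s^*$-compressible with $s^*=\gamma/d$. Under the usual assumptions on the computation of matrix entries and right-hand sides, the projected method of [11] hence attains every rate $s<\gamma/d$ for the Poisson equation on the same frames.

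One might hope to rescue the general theory by a different choice of $\theta$ and $q$. The last theorem excludes this. It applies, for example, to the integral fractional Laplacian $(-\Delta)^t$ on $H_0^t(\Omega)$.

**Theorem 6.3** *Let $\theta,q\in(0,1)$, $C_1\ge1$ and $u\in\mathcal U$ be arbitrary. There is $\delta_0>0$ such that, for $\delta\le\delta_0$ and $t=1-\delta^{1/2}$, every $(\theta,q)$-run with $\varepsilon_{j+1}=q\varepsilon_j$ satisfies*
$$\|u-F^*\mathbf u^j\|_{H^t}\ge c_*N_j^{-C\sqrt\delta}\qquad\text{for all sufficiently large }j .$$
*Here $C$ depends only on $d$ and the local bases, and $c_*>0$ is independent of $j$.*

**Proof:** As $\Gamma\downarrow1$, we have $\mu\to1$. Fix $\Gamma>1$ so close to $1$ that (5.5) and the condition on $\Gamma$ in Lemma 5.2(iii) hold. Fix $k$ with $\vartheta q^k\le1/8$. In the present case $\chi\le\delta^{1/2}$, so Lemma 4.3 gives $\|\mathbf Q\|\le\Gamma$ for small $\delta$. Also $\beta\le2C_0\delta^{1/2}$.

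By parts (iii) and (i) of Lemma 5.2,
$$N_{j+k}>n_j\ge(\eta_{j_0}/\eta_j)^{1/\beta},\qquad j\ge j_0 .$$
Hence $\eta_{j+k}=q^k\eta_j\ge q^k\eta_{j_0}N_{j+k}^{-\beta}$. We conclude with (2.2) and Lemma 5.2(i) as before. □

Some cases are not decided by these results. The construction needs $d\ge3$, and the lower bounds for the iteration concern unconstrained coarsening, not tree coarsening. For second order operators we have not treated $q$ close to $1$. This includes the particular choice in [8, Algorithm 1] of the smallest $k^*$ for which $q<1$. Whether such frequent coarsening can restore optimality for the Poisson equation remains open.
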